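# Exact logarithmic rates for the entry-wise product of independent concentrated vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Louart and Couillet proved that the entry-wise product of $m$ vectors of $\mathbb R^p$ with joint Gaussian concentration and bounded means has observable diameter $O((\log p)^{(m-1)/2})$. We determine how much independence of the factors improves this bound. Alone, it gives nothing: for each $m$, one fixed law yields factors with i.i.d. entries that attain their inequality, up to constants, in every dimension and for every moment. If one of the independent factors is standard Gaussian, the worst case has exact order $(\log p)^{m/2-3/4}$. For a $q$-exponentially concentrated vector with bounded means ($1\le q\le2$), multiplied by independent i.i.d. noise of density proportional to $e^{-|x|^s}$ ($s\ge1$), it has exact order $(\log p)^{1/(qs)}$. We also find the worst case for all moments under log-Sobolev hypotheses. One log-Sobolev factor with independent entries saves $(\log p)^{1/4}$ and creates a tail regime of exponent $4/3$. Two log-Sobolev factors save $(\log p)^{1/2}$, and further ones save nothing more.

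## Introduction

A random vector $Z$ is said to be concentrated, written $Z\propto\mathcal E_q(\sigma)$, when its $1$-Lipschitz observations deviate from their means by more than $t$ with probability at most $Ce^{-(t/C\sigma)^q}$. A sum of symbols $\mathcal E$ stands for a sum of such bounds, and $\sigma$ is omitted when it equals $1$. The largest standard deviation of a $1$-Lipschitz observation is called the observable diameter.

The main theorem of Louart and Couillet [LC21] bounds the concentration of a product of concentrated vectors by means of the expected norms of the factors. For the entry-wise product $\odot$ in $\mathbb R^p$, if $(Z_1,\dots,Z_m)\propto\mathcal E_2$ and the entries have bounded means, it gives
$$Z_1\odot\cdots\odot Z_m\propto\mathcal E_2\big((\log p)^{\frac{m-1}2}\big)+\mathcal E_{2/m}.\tag{1}$$

With dependent factors, the logarithm is easy to force. Let $Y$ be standard Gaussian, and let $X$ have a single nonzero entry, an independent Gaussian $g$, placed where $|Y_i|$ is largest. Then $\|X\odot Y\|=|g|\,\|Y\|_\infty$.

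Independence forbids this alignment, and there are reasons to expect the logarithm to disappear. For independent $X,Y\propto\mathcal E_2$ with bounded means, the linear observations of $X\odot Y$ have bounded variance. For two independent standard Gaussian vectors, so do all Lipschitz observations.

We show that this expectation fails, and we measure by how much. For two independent factors $X,Y\propto\mathcal E_2$ with bounded means, the answer is as follows.

| Factors satisfying a log-Sobolev inequality | Best general bound on $X\odot Y$ |
|---|---|
| none | $\mathcal E_2((\log p)^{1/2})+\mathcal E_1$ |
| one, with independent entries | $\mathcal E_{4/3}((\log p)^{1/4})+\mathcal E_1$ |
| both | $\mathcal E_1$ |

Theorems 3.1 and 5.1 prove this for any number of factors. The first line is attained by a single law for the entries. The example for the second line depends on $p$ and on the deviation level.

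Our least expected example concerns multiplicative noise. Let $X$ have i.i.d. entries with density proportional to $e^{-|x|^s}$, $s\ge1$, and let $1\le q\le2$. Theorem 4.1 shows that, over all $Y\propto\mathcal E_q$ independent of $X$ and with bounded means, the largest observable diameter of $X\odot Y$ has order
$$(\log p)^{1/(qs)}.$$
The product theorem gives $(\log p)^{1/\min(q,s)}$. In particular, standard Gaussian noise can cost a vector $Y\propto\mathcal E_2$ a factor $(\log p)^{1/4}$, and never more. The example hides a rare exponential population inside a population with lighter tails, and labels it with bounded marks. The marks preserve concentration, yet they let an observation of the product isolate the rare population.

The bounds of Latała [Lat06] and of Adamczak and Wolff [AW15] apply to polynomial or smooth observations, rather than to arbitrary Lipschitz observations of a product. Louart [Lou24] extends the product theorem to general tails. He proves matching lower bounds when the tails of the inputs are prescribed, which does not settle the case of a given product of independent factors. For i.i.d. entries of density proportional to $e^{-|t|^\alpha}$, $\alpha<1$, Barthe, Cattiaux and Roberto [BCR05] obtain the rate $(\log p)^{1/\alpha-1}$. With $\alpha=2/m$, this is the rate that we find for two or more log-Sobolev factors, whose entries may be dependent. Necessary logarithms also appear in [HT21, Hu26], for convex observations of vectors and tensors built from independent subgaussian entries. There the input vector need not be concentrated, whereas all our examples have dimension-free concentration. We credit the tools we borrow where they are used.

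We first fix notation and recall some functional inequalities **(I)**, then give two criteria for lower bounds **(II)**. We prove that (1) is attained with i.i.d. entries **(III)**, treat multiplicative noise **(IV)**, and finish with log-Sobolev factors **(V)**. Two technical proofs are in the appendix.

## 1. Basics and notations

We fix $m\ge2$ and set $L=1+\log p$. The symbol $\|\cdot\|$ denotes the Euclidean norm, or the spectral norm for matrices. The constants $C,c$, and those implicit in $\lesssim$ and $\asymp$, may depend on $m,q,s$ and on the constants in the hypotheses. They never depend on $p$ or on the moment order $r$. A vector $Z$ has *bounded means* if $\|\mathbb EZ\|_\infty\lesssim1$.

**Definition 1.1.** For a random vector $W$ and $r\ge2$, let
$$\Delta_r(W)=\sup_{f\ 1\text{-Lipschitz}}\|f(W)-\mathbb Ef(W)\|_{L^r}.$$
The *observable diameter* of $W$ is $\Delta_2(W)$.

By the usual passage between tails and moments, $W\propto\sum_l\mathcal E_{q_l}(\sigma_l)$ is equivalent to $\Delta_r(W)\lesssim\sum_l\sigma_lr^{1/q_l}$ for all $r\ge2$. A lower bound on $\Delta_r$ therefore rules out better tail inequalities. For independent $X,Y$, conditioning gives $\Delta_r((X,Y))\le\Delta_r(X)+\Delta_r(Y)$.

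We recall the bound to be tested, with a short proof.

**Proposition 1.2** ([LC21]). *Let $1\le j\le m$, let $(Z_1,\dots,Z_j)\propto\mathcal E_q$ have bounded means, and set $Y=Z_1\odot\cdots\odot Z_j\in\mathbb R^p$. Then*
$$\max_i\|Y_i\|_{L^2}\lesssim1,\qquad\big\|\|Y\|_\infty\big\|_{L^r}\lesssim(L+r)^{j/q},\qquad\Delta_r(Y)\lesssim r^{1/q}(L+r)^{(j-1)/q}.$$

*Proof.* The first bound is Hölder's inequality. For $t\ge1$, a union bound shows that all entries of the factors are at most $C(L+t)^{1/q}$ in absolute value, with probability at least $1-e^{-t}$. This gives the second bound.

On that cube, a $1$-Lipschitz observation $f$ of the product is a $C(L+t)^{(j-1)/q}$-Lipschitz function of the factors. Extend it to the whole space with the same constant. For an independent copy $Y'$ we get $|f(Y)-f(Y')|\lesssim t^{1/q}(L+t)^{(j-1)/q}$ with probability at least $1-3e^{-t}$. Integration gives the third bound. ∎

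**Definition 1.3.** A vector $X$ satisfies the *Poincaré inequality*, respectively the *log-Sobolev inequality*, with constant $K$ if, for every Lipschitz $\mathcal C^1$ function $u$,
$$\operatorname{Var}u(X)\le K\,\mathbb E\|\nabla u(X)\|^2,\qquad\text{respectively}\qquad\operatorname{Ent}\big(u(X)^2\big)\le K\,\mathbb E\|\nabla u(X)\|^2.$$
For $q\in[1,2]$, let $\mathsf d_q$ be the quadratic Wasserstein distance associated with the metric $\min(\|x-y\|,\|x-y\|^{q/2})$. A law $\mu$ satisfies $\mathrm T(q)$ with constant $K$ if $\mathsf d_q(\nu,\mu)^2\le K\,H(\nu|\mu)$ for every law $\nu$, where $H$ is the relative entropy. When $K$ is not mentioned, we mean $K\lesssim1$.

Thus $\mathrm T(2)$ is Talagrand's inequality, which is equivalent to dimension-free Gaussian concentration [Goz09]. Throughout, $\xi$ has density $\frac12e^{-|t|}$. We use the following known facts.

**(F1)** The three inequalities pass to concatenations of independent vectors with the same constant, and to images by $O(1)$-Lipschitz maps. The log-Sobolev inequality implies $\mathrm T(2)$, which implies the Poincaré inequality. The Poincaré inequality gives $\Delta_r\le C\sqrt K\,r$, and $\mathrm T(q)$ gives $X\propto\mathcal E_q$. A standard Gaussian variable conditioned on an interval satisfies the log-Sobolev inequality with $K=2$. See [Led01, GL10].

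**(F2)** We have $\mathbb E(u(\xi)-u(0))^2\le4\,\mathbb Eu'(\xi)^2$ for Lipschitz $u$ [BL97], and $\xi$ satisfies $\mathrm T(1)$ [Tal96]. Pushing couplings forward shows that $U(\xi)$ satisfies $\mathrm T(q)$ whenever
$$|U(t)-U(t')|\lesssim\min\big(|t-t'|,|t-t'|^{1/q}\big).\tag{2}$$

**(F3)** If $\mu$ satisfies the Poincaré inequality with constant $K$, then $\mathsf d_2(h\mu,\mu)^2\le4K\int(h-1)^2d\mu$ for every probability density $h$. This follows from the bound $\mathsf d_2(\nu,\mu)\le2\|\nu-\mu\|_{\dot H^{-1}(\mu)}$ of [Pey18].

## 2. Two criteria for lower bounds

The first criterion observes the distance to a cube. Testing concentration on product sets is an idea of Talagrand, also used in [BCR05].

**Lemma 2.1.** *Let $W\in\mathbb R^p$ have i.i.d. entries. Let $\theta\ge0$, $T>0$ and $0<Q\le\frac18$ satisfy $\mathbb E(|W_1|-\theta)_+^2\le T^2Q$, and set $P=\mathbb P(|W_1|\ge\theta+T)$. For every integer $1\le N\le8Qp$,*
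$$\Delta_r(W)\ge\frac{T\sqrt N}8\Big(\frac P{32Q}\Big)^{N/r}.$$

*Proof.* Let $n=\lfloor1/(8Q)\rfloor\ge1/(16Q)$, so that $nN\le p$. The function
$$f(w)=\Big(\sum_{i\le nN}(|w_i|-\theta)_+^2\Big)^{1/2}$$
is $1$-Lipschitz. Since $\mathbb Ef(W)^2\le NT^2/8$, we have $f(W)\le T\sqrt N/2$ with probability at least $\frac12$.

Split the $nN$ entries into $N$ groups of size $n$. Markov's inequality gives $P\le Q$, hence $nP\le1$. Each group thus contains an entry with $|W_i|\ge\theta+T$ with probability at least $nP/2\ge P/(32Q)$. If all groups do, then $f(W)\ge T\sqrt N$. Conclude with $\|f(W)-f(W')\|_{L^r}\le2\Delta_r(W)$, where $W'$ is an independent copy of $W$. ∎

The second criterion allows a test function that is very steep on a set of small probability. It is a finite-dimensional version of the central limit argument by which Gozlan, Roberto and Samson [GRS15] derive the Poincaré inequality from dimension-free concentration.

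**Lemma 2.2.** *Let $W$ consist of $n$ i.i.d. blocks $W_i\in\mathbb R^d$. Let $\psi:\mathbb R^d\to[0,1]$ be $\mathcal C^2$ with $\|\nabla^2\psi\|\le B$, and set $v=\operatorname{Var}\psi(W_1)$. If $T>0$ satisfies*
$$\mathbb E\|\nabla\psi(W_1)\|^2\le v/T^2\qquad\text{and}\qquad nv\ge\max(400,B^2T^4),$$
*then $\Delta_2(W)\ge T/22$.*

*Proof.* Let $S(w)=(nv)^{-1/2}\sum_i(\psi(w_i)-\mathbb E\psi(W_1))$. The Berry–Esseen error for $S(W)$ is at most $(nv)^{-1/2}\le0.05$. Hence $\mathbb P(S(W)\le0)\ge0.45$ and $\mathbb P(S(W)\ge1)\ge0.1$.

Since $\mathbb E\|\nabla S(W)\|^2\le T^{-2}$, the closed set $\mathcal A=\{S\le0,\ \|\nabla S\|\le2/T\}$ has probability at least $0.2$. Moreover $\|\nabla^2S\|\le T^{-2}$ everywhere. By Taylor's formula, $S\le\frac23+\frac1{18}<1$ within distance $T/3$ of $\mathcal A$. The distance from $W$ to $\mathcal A$ therefore has variance at least $0.2\cdot0.1\cdot T^2/9$. ∎

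## 3. Sharpness of the product bound with i.i.d. entries

**Theorem 3.1.** *For each $m\ge2$ there is a symmetric law $\nu$ on $\mathbb R$ satisfying $\mathrm T(2)$ with the following property. If the entries of $Z_1,\dots,Z_m\in\mathbb R^p$ are all independent with law $\nu$, then $(Z_1,\dots,Z_m)\propto\mathcal E_2$ and, for all $p\ge1$ and $r\ge2$,*
$$\Delta_r(Z_1\odot\cdots\odot Z_m)\asymp\sqrt r\,(L+r)^{(m-1)/2}.$$

At every scale, the tail of $\nu$ decays slowly over an interval of length one and then drops abruptly. Irregular tails were used by Cattiaux and Guillin [CG06] to separate $\mathrm T(2)$ from the log-Sobolev inequality.

*Proof.* Set $a_j=(4m)^j$ for $j\ge1$. Let $\nu$ be the law of $U(\xi)$, where $U$ is the odd Lipschitz function whose derivative on $\mathbb R_+$ is
$$U'=\sum_{j\ge1}a_j^{-1/2}\mathbf 1_{[a_j/2,\,a_j]}+\sum_{j\ge1}\mathbf 1_{[a_j,\,a_j+1]}.$$
We have $U'\le1$ almost everywhere. The first sum is at most $t^{-1/2}$ at the point $t$. An interval of length $t\ge1$ meets at most $C\log(2t)\lesssim\sqrt t$ of the intervals in the second sum. So (2) holds with $q=2$, and $\nu$ satisfies $\mathrm T(2)$. Fact (F1) and Proposition 1.2 give the upper bound. Note also that $U(t)\asymp\sqrt t$ for $t\ge4m$.

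Let $W$ be the product, and write its first entry as $W_1=U(\xi_1)\cdots U(\xi_m)$. Then
$$\Delta_r(W)\ge\|U(\xi)\|_{L^r}^m\ge\big(e^{-4m}U(4mr)\big)^m\gtrsim r^{m/2}.$$
This proves the lower bound if $r\ge L$ or if $p$ is bounded.

Now let $p$ be large and $r\le L$. Take the largest $j$ with $e^{ma_j}\le\sqrt p$, so that $a_j\asymp L$. Set
$$b=U(a_j+1)\asymp\sqrt L,\qquad T=b^{m-1},\qquad\theta=b^m-T.$$

Suppose first that $\max_l|\xi_l|\le a_{j+1}/2$. Then $|U(\xi_l)|\le b$ for all $l$, so $|W_1|\le\theta+T$. Furthermore, $|W_1|>\theta$ forces $|U(\xi_l)|>b-1$, that is $|\xi_l|>a_j$, for every $l$. This case contributes at most $T^2e^{-ma_j}$ to $\mathbb E(|W_1|-\theta)_+^2$.

The remaining case has probability at most $me^{-2ma_j}$. Since $\mathbb EW_1^4\lesssim1$, it contributes at most $Ce^{-ma_j}$ by the Cauchy–Schwarz inequality.

As $T\ge1$, Lemma 2.1 applies with $Q=Ce^{-ma_j}$, where $C\ge1$. We have $P\ge e^{-m(a_j+1)}\gtrsim Q$. For large $p$ we also have $Q\le\frac18$ and $\lceil r\rceil\le\sqrt p\le Qp$. The choice $N=\lceil r\rceil$ gives $\Delta_r(W)\gtrsim T\sqrt r$. ∎

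**Remark 3.2.** For concentrated matrices $X\in\mathcal M_{p,n}$ and $D$ diagonal, and for $\|A\|_F\le1$, [LC21] bounds the concentration of $AXD$ by $\mathcal E_2(\sqrt{\log(np)})+\mathcal E_1$. With $A=e_1e_1^T$, this matrix is the entry-wise product of two vectors of $\mathbb R^n$. That bound is therefore also attained when $\log p\lesssim\log n$.

## 4. Concentration under multiplicative noise

**Theorem 4.1.** *Fix $q\in[1,2]$ and $s\ge1$. Let $X\in\mathbb R^p$ have i.i.d. entries with density proportional to $e^{-|x|^s}$.*

1. *If $(Z_2,\dots,Z_m)\propto\mathcal E_q$ has bounded means and is independent of $X$, then*
$$\Delta_2(X\odot Z_2\odot\cdots\odot Z_m)\lesssim L^{(m-2+1/s)/q}.$$
2. *For every $p$ there are centered vectors $Z_2,\dots,Z_m$, independent of each other and of $X$, for which the reverse inequality holds. They satisfy $\mathrm T(q)$ with a constant that does not depend on $p$.*

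Up to a fixed scaling, $s=2$ is the case of standard Gaussian noise. The upper bound comes from averaging over the large entries of $X$ while keeping the others fixed.

**Lemma 4.2.** *Let $X,Y\in\mathbb R^p$ be independent, and let $X$ have independent entries. Let $A,\lambda>0$. Suppose that each variable $x\in\{\pm X_1,\dots,\pm X_p\}$ satisfies, for all Lipschitz $\mathcal C^1$ functions $u$,*
$$\mathbb E\big[(u(x)-u(A))^2\mathbf 1_{x>A}\big]\le\lambda^2\,\mathbb E\big[u'(x)^2\mathbf 1_{x>A}\big].\tag{3}$$
*Then*
$$\Delta_r(X\odot Y)\le Cr\lambda\big\|\|Y\|_\infty\big\|_{L^r}+(A+\lambda)\Delta_r(Y)+\Delta_r(X)\max_i\|Y_i\|_{L^2}.$$

*Proof.* Let $\mathcal G$ be the $\sigma$-field generated by the variables $X_i\mathbf 1_{|X_i|\le A}$, $\mathbf 1_{X_i>A}$ and $\mathbf 1_{X_i<-A}$. Given $\mathcal G$, the entries of $X$ are independent, and each is either constant or conditioned on a half-line. By (3) and (F1), the conditional law of $X$ satisfies the Poincaré inequality with constant $\lambda^2$. Taking $u(x)=x$ in (3) also gives $\mathbb E[X_i^2|\mathcal G]\le(A+\lambda)^2$.

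Let $f$ be $1$-Lipschitz, and set $F=f(X\odot Y)$, $F_1=\mathbb E[F|\mathcal G,Y]$ and $F_2=\mathbb E[F|\mathcal G]$. We bound three differences.

- Given $Y$, the function $F$ is $\|Y\|_\infty$-Lipschitz in $X$. By (F1), the first term bounds $\|F-F_1\|_{L^r}$.
- We have $\mathbb E[\|X\odot(y-y')\|\,|\,\mathcal G]\le(A+\lambda)\|y-y'\|$. Given $\mathcal G$, the function $F_1$ is thus $(A+\lambda)$-Lipschitz in $Y$, and the second term bounds $\|F_1-F_2\|_{L^r}$.
- The function $\tilde f(x)=\mathbb Ef(x\odot Y)$ has Lipschitz constant at most $\max_i\|Y_i\|_{L^2}$, and $F_2=\mathbb E[\tilde f(X)|\mathcal G]$. By Jensen's inequality, the third term bounds $\|F_2-\mathbb EF\|_{L^r}$. ∎

For the lower bound we need to attach a bounded mark to a variable without losing concentration. The next lemma is proved in Appendix A.

**Lemma 4.3.** *Let $q\in[1,2]$. If $(y,z)\in\mathbb R\times[-1,1]$ satisfies the Poincaré inequality and $y$ satisfies $\mathrm T(q)$, then $(y,z)$ satisfies $\mathrm T(q)$.*

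*Proof of Theorem 4.1.* **Upper bound.** If $g(A)=0$, integration by parts gives
$$sA^{s-1}\int_A^\infty g^2e^{-x^s}dx\le\int_A^\infty g^2\,sx^{s-1}e^{-x^s}dx=2\int_A^\infty gg'e^{-x^s}dx.$$
So (3) holds with $\lambda=2A^{1-s}$. The entries of $X$ have a fixed log-concave law, hence satisfy the Poincaré inequality, and $\Delta_2(X)\lesssim1$. For $A\ge1$, Lemma 4.2 and Proposition 1.2 give
$$\Delta_2(X\odot Z_2\odot\cdots\odot Z_m)\lesssim A^{1-s}L^{(m-1)/q}+A\,L^{(m-2)/q}.$$
Take $A=L^{1/(qs)}$.

**Construction of the example.** For bounded $p$, Gaussian factors suffice. Let $p$ be large, and let $\tau$ be a large integer, to be chosen at the end.

Let $\rho_0$ be the density of $\operatorname{sign}(\xi)\min(|\xi|,|\xi|^{1/q})$. This law satisfies $\mathrm T(q)$ by (F2), and $\rho_0\ge\frac12e^{-\tau^q}$ on $[-\tau,\tau]$. Let $\rho_1\le1$ be the density of $\xi$ conditioned on $[-\tau,\tau]$. With $\varepsilon=\frac14e^{-\tau^q}$ we have $\varepsilon\rho_1\le\rho_0/2$. Define a centered pair $(y,z)$ as follows.

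- With probability $\varepsilon$, the pair is *marked*: $y$ has density $\rho_1$ and $z=\operatorname{sign}(y)\min(|y|,1)$.
- Otherwise $y$ has density $(\rho_0-\varepsilon\rho_1)/(1-\varepsilon)$ and $z=0$.

The variable $y$ has density exactly $\rho_0$. We claim that
$$\mathbb E(u(y,z)-u(0,0))^2\le8\,\mathbb E\|\nabla u(y,z)\|^2.$$
On the marked part, apply (F2) along the curve $t\mapsto(t,\operatorname{sign}(t)\min(|t|,1))$, stopped at $t=\pm\tau$; its speed is at most $\sqrt2$. On the unmarked part, use (F2) again: $\rho_0$ is the image of the law of $\xi$ by a $1$-Lipschitz map fixing $0$, and $\rho_0/2\le\rho_0-\varepsilon\rho_1\le\rho_0$. This proves the claim.

By Lemma 4.3, $(y,z)$ satisfies $\mathrm T(q)$ uniformly in $\tau$. Let each $Z_l$ consist of $n=\lfloor p/4\rfloor$ independent copies of the block $(y,z,z,z)$, completed by zeros. By (F1), $Z_l$ satisfies $\mathrm T(q)$.

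**Tail of one block.** The product consists of $n$ i.i.d. blocks $(w,w')\in\mathbb R\times\mathbb R^3$, completed by zeros, where
$$w=x\,y_2\cdots y_m,\qquad w'=z_2\cdots z_m\,x',$$
and $(x,x')$ are four entries of $X$. Let $M$ be the event that all $m-1$ pairs are marked. It has probability $\varepsilon^{m-1}$, and $w'=0$ outside $M$. Write $\mathbb P_M$ and $\mathbb E_M$ for conditioning on $M$, and set
$$T=\tau^{m-2+1/s},\qquad P_j=\mathbb P_M(w>jT).$$

If $x>2^m\tau^{1/s}$ and every $y_l>\tau/2$, then $w>2\tau T$. Hence $P_{2\tau}\ge e^{-C\tau}$. By the pigeonhole principle, there is an integer $j\in[\tau,2\tau)$ such that
$$P_{j+1}\ge e^{-C}P_j,\qquad P_j\ge e^{-C\tau}.\tag{4}$$

On $M$, if $w>jT$ and some $|y_l|<1$, then $|x|>\tau^{1+1/s}$. This has probability at most $Ce^{-\tau^2}$. If instead every $|y_l|\ge1$, then $w'=\pm x'$, and $x'$ is independent of $(x,y_2,\dots,y_m)$.

**The test function.** Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Set
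$$\psi(w,w')=\chi(w/T-j)\,\chi(T^4\|w'\|^2).$$
Both $\psi$ and $\nabla\psi$ vanish outside $M$. Moreover $\|\nabla^2\psi\|\lesssim T^4$ and
$$\|\nabla\psi\|^2\lesssim\mathbf 1_{w>jT}\big(T^{-2}+T^4\,\mathbf 1_{\|w'\|<T^{-2}}\big).$$

Since $x'$ has a bounded density on $\mathbb R^3$, we have $\mathbb P(\|x'\|<T^{-2})\lesssim T^{-6}$. For large $\tau$, (4) therefore gives
$$\mathbb E_M\|\nabla\psi\|^2\lesssim T^{-2}P_j+T^4\big(T^{-6}P_j+e^{-\tau^2}\big)\lesssim T^{-2}P_j,$$
$$\mathbb E_M\psi^2\ge\big(P_{j+1}-Ce^{-\tau^2}\big)\,\mathbb P(\|x'\|\ge T^{-2})\gtrsim P_j.$$

As $(\mathbb E\psi)^2\le\mathbb P(M)\,\mathbb E\psi^2$, the variance $v$ of $\psi$ is at least $\frac12\mathbb E\psi^2\gtrsim\varepsilon^{m-1}P_j$. Since $q\ge1$, there is a constant $C_1$ such that
$$\mathbb E\|\nabla\psi\|^2\lesssim v/T^2,\qquad v\ge e^{-C_1\tau^q}.$$

Choose $\tau=\lfloor(\log p/(2C_1))^{1/q}\rfloor$. Then $nv\gtrsim\sqrt p$, while $T$ is of the order of a power of $\log p$. Lemma 2.2, applied with a small constant multiple of $T$, shows that the observable diameter is at least $cT\asymp L^{(m-2+1/s)/q}$. ∎

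**Remark 4.4 (The blocks are needed).** If $X$ is standard Gaussian and $Y$, independent of $X$, has *independent* entries satisfying $\mathrm T(2)$ with bounded means, then $X\odot Y\propto\mathcal E_1$.

Indeed, let $xy$ be one entry of the product and $R(t)=\mathbb P(|xy|>t)$. For large $b$, concentration of the maximum of $\lfloor1/(2\mathbb P(|y|>b/2))\rfloor$ independent copies of $|y|$ gives
$$\mathbb P(|y|>b)\le Ce^{-cb^2}\,\mathbb P(|y|>b/2),$$
an inequality that is trivial when its right side vanishes. Also $R(t)\ge\mathbb P(|y|>b/2)\,\mathbb P(|x|>2t/b)$. With $b=C'\sqrt{1+t}$ and $C'$ large, we get $\mathbb P(|y|>b)\le R(t)/2$.

Given $y$ with $0<|y|\le b$, the hazard rate of $|xy|$ at $t>0$ is at least $c(1/b+t/b^2)\gtrsim1$. Hence $-R'\gtrsim R$. So $xy$ has the law of an $O(1)$-Lipschitz image of $\xi$, and (F1) concludes.

## 5. Multi-regime concentration with log-Sobolev factors

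The log-Sobolev inequality holds for all Lipschitz images of a standard Gaussian vector, which are the model examples of [LC21]. It has the same consequence for Lipschitz observations as the hypothesis $Z\propto\mathcal E_2$. For products, the two hypotheses give different rates.

**Theorem 5.1.** *Let $Z_1,\dots,Z_m\in\mathbb R^p$ be independent, with bounded means and $Z_l\propto\mathcal E_2$. Suppose that $Z_1,\dots,Z_k$ satisfy the log-Sobolev inequality, where $0\le k\le m$. If $k=1$, suppose also that $Z_1$ has independent entries. Set $\gamma=(2+\min(k,2))/4$. Then, for all $r\ge2$,*
$$\Delta_r(Z_1\odot\cdots\odot Z_m)\lesssim r^\gamma(L+r)^{m/2-\gamma},\tag{5}$$
*that is,*
$$Z_1\odot\cdots\odot Z_m\propto\mathcal E_{1/\gamma}\big(L^{m/2-\gamma}\big)+\mathcal E_{2/m}.$$
*Conversely, for every $k$, $p$ and $r$, there are such vectors for which (5) can be reversed. Each has i.i.d. symmetric entries satisfying $\mathrm T(2)$, and all constants are independent of $p$ and $r$.*

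The case $k\ge2$ relies on the first part of the next proposition, proved in Appendix B. The second part gives the exponent $\frac14$ for a log-Sobolev factor with dependent entries, at the price of a Poincaré inequality for the other factor.

**Proposition 5.2.** *Let $X,Y\propto\mathcal E_2$ be independent vectors of $\mathbb R^p$ with bounded means, and let $X$ satisfy the log-Sobolev inequality.*

1. *If $Y$ satisfies the log-Sobolev inequality, then $X\odot Y$ satisfies the Poincaré inequality with a constant independent of $p$.*
2. *If $Y$ satisfies the Poincaré inequality, then $\Delta_2(X\odot Y)\lesssim L^{1/4}$.*

*Proof of Theorem 5.1.* For $k=0$, use Proposition 1.2 and Theorem 3.1.

**Upper bound for $k=1$.** Let $x$ be an entry of $\pm Z_1$. For $A$ larger than a constant, $\mathbb P(x>A)\le e^{-cA^2}$. If $g$ vanishes on $(-\infty,A]$, Jensen's inequality and the log-Sobolev inequality give
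$$cA^2\,\mathbb Eg(x)^2\le\operatorname{Ent}\big(g(x)^2\big)\lesssim\mathbb Eg'(x)^2.$$
Apply this to $g(x)=\int_A^xu'(t)\chi(n(t-A))\,dt$, with $\chi$ as above, and let $n\to\infty$. We obtain (3) with $\lambda\lesssim1/A$. By Lemma 4.2 and Proposition 1.2, the left side of (5) is at most a constant times
$$\frac rA(L+r)^{(m-1)/2}+A\sqrt r\,(L+r)^{(m-2)/2}.$$
Take $A=C(r(L+r))^{1/4}$.

**Upper bound for $k\ge2$.** Let $V=Z_1\odot Z_2$. Proposition 5.2 gives $\Delta_r(V)\lesssim r$, which settles the case $m=2$. Otherwise let $Y=Z_3\odot\cdots\odot Z_m$. Conditioning on $Y$ and using Proposition 1.2, we get
$$\Delta_r(V\odot Y)\le\Delta_r(V)\big\|\|Y\|_\infty\big\|_{L^r}+\Delta_r(Y)\max_i\|V_i\|_{L^2}\lesssim r(L+r)^{m/2-1}.$$

**Lower bounds for $k\ge1$.** Set $a=(\log p)/m$ and fix a small constant $c_0$. If $r\ge c_0a$, take standard Gaussian factors. The first entry of the product then has $L^r$ norm of order $r^{m/2}$, which suffices.

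Now let $r<c_0a$, so that $a\asymp L+r$. Set $\eta=\sqrt{r/a}$ if $k=1$, and $\eta=r/a$ if $k\ge2$. We use two laws, each supported on an interval $[-b,b]$.

- The first is the standard Gaussian law conditioned on $[-b,b]$, with $b=\sqrt{r/\eta}\le\sqrt a$. It satisfies the log-Sobolev inequality. We use it for all factors if $k\ge2$, and for $Z_1$ if $k=1$.
- The second is used for $Z_2,\dots,Z_m$ when $k=1$. It is the law of $U(\xi)$, where $U$ is odd and, for $t\ge0$,
$$U(t)=(1-\eta)\min(t,\sqrt t,\sqrt a)+r^{-1/2}\min((t-a)_+,r).$$
Here $b=(1-\eta)\sqrt a+\sqrt r=\sqrt a$. Both terms satisfy (2) with $q=2$, so this law satisfies $\mathrm T(2)$.

For a variable $x$ with either law, set $\kappa=\mathbb P(|x|>(1-\eta)b)$. We claim that
$$e^{-a}\le\kappa\le\frac1{32},\qquad\mathbb P\Big(|x|\ge\big(1-\tfrac\eta{2m}\big)b\Big)\ge\frac{e^{-r}}{2m}\,\kappa.\tag{6}$$

For the second law, $\kappa=e^{-a}$ and $\mathbb P(|x|=b)=e^{-a-r}$. For the first, the density varies on $[(1-\eta)b,b]$ by a factor at most $e^{\eta b^2}=e^r$, which gives the last inequality of (6). Since $\eta b=r/b\ge2/b$, we also have $\kappa\ge b^{-1}e^{-b^2/2}\ge e^{-a}$. In both cases $\kappa\le\frac1{32}$ when $c_0$ is small, because $b$ is then large and $\eta$ is small. This proves (6).

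Let $b_l$ and $\kappa_l$ be these parameters for the factor $Z_l$. Set
$$\beta=\prod_lb_l,\qquad\theta=(1-\eta)\beta,\qquad T=\eta\beta/2,\qquad Q=4\prod_l\kappa_l\in\big[\tfrac4p,\tfrac18\big].$$
An entry $W_1=x_1\cdots x_m$ of the product satisfies $|W_1|\le\theta+2T$. The event $|W_1|>\theta$ forces $|x_l|>(1-\eta)b_l$ for every $l$. Thus $\mathbb E(|W_1|-\theta)_+^2\le T^2Q$.

Since $(1-\frac\eta{2m})^m\ge1-\frac\eta2$, (6) gives $P\ge(e^{-r}/2m)^m\,Q/4$. Lemma 2.1 with $N=1$ yields $\Delta_r\gtrsim T$. Finally, $2T=r^{3/4}a^{m/2-3/4}$ if $k=1$, and $2T=ra^{m/2-1}$ if $k\ge2$. ∎

## Conclusion

Under concentration hypotheses alone, the entry-wise product bound of [LC21] cannot be improved, even when all entries are independent. An improvement requires regular tails. Among independent factors, one log-Sobolev factor with independent entries saves a quarter of a power of $\log p$, and two log-Sobolev factors save a half.

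Two cases remain open. We do not know whether the exponent $\frac14$ holds when the single log-Sobolev factor has dependent entries and the other factor is only assumed concentrated. For exactly Gaussian noise, we have found the worst observable diameter, but we do not know whether the regime $\mathcal E_{4/3}$ is attained.

## Appendix A. Proof of Lemma 4.3

We split a density into a bounded part and an excess, following the truncation method of [CG06].

Let $\mu$ be the law of $(y,z)$ and $\mu_0$ that of $y$. Let $\nu=h\mu$ be a law with finite entropy $H=\int(h\log h-h+1)\,d\mu$. Set
$$h_1=\min(h,2),\qquad h_2=(h-2)_+,\qquad\delta=\int h_2\,d\mu<1,\qquad\Theta(t)=(1+t)\log(1+t).$$
Each of $(h_1-1)^2$, $h_2$ and $\Theta(h_2)$ is bounded pointwise by $C(h\log h-h+1)$. Therefore
$$\int(h_1-1)^2d\mu+\delta+\int\Theta(h_2)\,d\mu\lesssim H.\tag{7}$$

Let $g(y)=\mathbb E[h_2(y,z)|y]$. The law $(1-\delta+g)\mu_0$ has entropy at most $\int\Theta(g)\,d\mu_0$ relative to $\mu_0$. By Jensen's inequality and (7), this is $\lesssim H$. Since $\mu_0$ satisfies $\mathrm T(q)$, there is a coupling of this law with $\mu_0$ of cost $\lesssim H$.

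Weight that coupling by the function $g/(1-\delta+g)\le1$ of its first variable. The result transports $g\mu_0$, at cost $\lesssim H$, to a measure $\tilde g\mu_0$ with $0\le\tilde g\le1$ and $\int\tilde g\,d\mu_0=\delta$.

The measures $h_2\mu$ and $\tilde g(y)\mu$ have first marginals $g\mu_0$ and $\tilde g\mu_0$. Lift the transport to these measures by drawing the second coordinates from their conditional laws. Since $|z|\le1$, the additional cost is at most $4\delta$. Leaving $h_1\mu$ in place, we obtain
$$\mathsf d_q\big(\nu,(h_1+\tilde g)\mu\big)^2\lesssim H.$$

Finally, $\mathsf d_q\le\mathsf d_2$, so (F3) and (7) give
$$\mathsf d_q\big((h_1+\tilde g)\mu,\mu\big)^2\lesssim\int(h_1+\tilde g-1)^2d\mu\le2\int(h_1-1)^2d\mu+2\delta\lesssim H.$$
The triangle inequality concludes the proof. ∎

## Appendix B. Proof of Proposition 5.2

We prove a Poincaré inequality in which the derivatives in each vector are weighted by the entries of the other vector. Weights depending on the differentiated coordinate itself are studied in [Goz10]. The duality step is in the spirit of the $H^{-1}$ estimates of [BK19].

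By adding small independent Gaussian vectors and passing to the limit, we may assume that $X$ and $Y$ have positive densities. Since $\mathbb Ee^{cX_i^2}\le2$, the variational formula for entropy and the log-Sobolev inequality give the classical bound
$$\mathbb E\big[(1+X_i^2)u(X)^2\big]\lesssim\mathbb E\big[u(X)^2+\|\nabla u(X)\|^2\big].\tag{8}$$

Let $F(x,y)$ be a finite sum of products of a function of $x$ and a function of $y$, all smooth and compactly supported. In each variable, diagonalize the Dirichlet form on the finite-dimensional space spanned by these functions and the constants. This gives
$$F(x,y)=\sum_{a,b\ge0}c_{ab}\,u_a(x)v_b(y),$$
where $u_0=v_0=1$, both families are orthonormal in $L^2$, and
$$\mathbb E\langle\nabla u_a,\nabla u_{a'}\rangle=\alpha_a\mathbf 1_{a=a'},\qquad\mathbb E\langle\nabla v_b,\nabla v_{b'}\rangle=\beta_b\mathbf 1_{b=b'}.$$
The Poincaré inequalities give $\alpha_a\gtrsim1$ for $a\ge1$ and $\beta_b\gtrsim1$ for $b\ge1$.

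Set
$$G=\sum_{a,b}\frac{c_{ab}}{1+\alpha_a}u_av_b,\qquad S=\mathbb E\langle\nabla_yF,\nabla_yG\rangle=\sum_{a,b}c_{ab}^2\frac{\beta_b}{1+\alpha_a}.$$
Apply (8) to $x\mapsto\partial_{y_i}G(x,y)$, sum over $i$ and integrate over $y$. By independence,
$$\mathbb E\sum_i(1+X_i^2)(\partial_{y_i}G)^2\lesssim\sum_{a,b}\frac{c_{ab}^2}{(1+\alpha_a)^2}(1+\alpha_a)\beta_b=S.$$
The Cauchy–Schwarz inequality, applied to the definition of $S$, then yields
$$\sum_{a,b}c_{ab}^2\frac{\beta_b}{1+\alpha_a}\lesssim\mathbb E\sum_i\frac{(\partial_{y_i}F)^2}{1+X_i^2}.\tag{9}$$

**Part 1.** Here (9) also holds with $X$ and $Y$ exchanged. For $(a,b)\ne(0,0)$,
$$\frac{\beta_b}{1+\alpha_a}+\frac{\alpha_a}{1+\beta_b}\ge\frac{\max(\alpha_a,\beta_b)}{1+\max(\alpha_a,\beta_b)}\gtrsim1.$$
Consequently
$$\operatorname{Var}F\lesssim\mathbb E\sum_i\Big[\frac{(\partial_{x_i}F)^2}{1+Y_i^2}+\frac{(\partial_{y_i}F)^2}{1+X_i^2}\Big].$$
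By cutoff and $\mathcal C^1$ approximation, this extends to every $\mathcal C^1$ function $F$ such that $F$ and $\nabla F$ are square integrable. For $F=f(x\odot y)$ we have $\partial_{x_i}F=y_i\partial_if$ and $\partial_{y_i}F=x_i\partial_if$. The right side is then at most $2\,\mathbb E\|\nabla f(X\odot Y)\|^2$.

**Part 2.** For $b\ge1$ and $t\ge1$, we have $1\lesssim\alpha_a/t+t\beta_b/(1+\alpha_a)$. The terms of the variance with $b=0$ sum to $\operatorname{Var}\mathbb E[F|X]$. Thus (9) gives
$$\operatorname{Var}F\lesssim\operatorname{Var}\mathbb E[F|X]+\frac1t\,\mathbb E\|\nabla_xF\|^2+t\,\mathbb E\sum_i\frac{(\partial_{y_i}F)^2}{1+X_i^2},$$
and this extends to the same class of functions. Take $F=f(x\odot y)$ with $f$ smooth and $1$-Lipschitz. The first term is $\lesssim1$, because $x\mapsto\mathbb Ef(x\odot Y)$ is $O(1)$-Lipschitz. The second is at most $\mathbb E\|Y\|_\infty^2/t\lesssim L/t$, and the third is at most $t$. Choose $t=\sqrt L$. ∎

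## References

[AW15] R. Adamczak and P. Wolff. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. *Probab. Theory Related Fields* 162, 2015.

[BCR05] F. Barthe, P. Cattiaux and C. Roberto. Concentration for independent random variables with heavy tails. arXiv:math/0505492.

[BK19] F. Barthe and B. Klartag. Spectral gaps, symmetries and log-concave perturbations. arXiv:1907.01823.

[BL97] S. Bobkov and M. Ledoux. Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution. *Probab. Theory Related Fields* 107, 1997.

[CG06] P. Cattiaux and A. Guillin. On quadratic transportation cost inequalities. *J. Math. Pures Appl.* 86, 2006.

[GL10] N. Gozlan and C. Léonard. Transport inequalities. A survey. *Markov Process. Related Fields* 16, 2010.

[Goz09] N. Gozlan. A characterization of dimension free concentration in terms of transportation inequalities. *Ann. Probab.* 37, 2009.

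[Goz10] N. Gozlan. Poincaré inequalities and dimension free concentration of measure. *Ann. Inst. Henri Poincaré Probab. Stat.* 46, 2010.

[GRS15] N. Gozlan, C. Roberto and P.-M. Samson. From dimension free concentration to the Poincaré inequality. *Calc. Var. Partial Differential Equations* 52, 2015.

[HT21] H. Huang and K. Tikhomirov. On dimension-dependent concentration for convex Lipschitz functions in product spaces. arXiv:2106.06121.

[Hu26] X. Hu. Sharp convex concentration for symmetric random tensors with subgaussian coordinates. arXiv:2608.19832.

[Lat06] R. Latała. Estimates of moments and tails of Gaussian chaoses. *Ann. Probab.* 34, 2006.

[LC21] C. Louart and R. Couillet. Concentration of measure and generalized product of random vectors with an application to Hanson-Wright-like inequalities. arXiv:2102.08020.

[Led01] M. Ledoux. *The Concentration of Measure Phenomenon.* American Mathematical Society, 2001.

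[Lou24] C. Louart. A calculus of scalar maximally monotone operators for aggregation and tail control. arXiv:2402.08206.

[Pey18] R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM Control Optim. Calc. Var.* 24, 2018.

[Tal96] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6, 1996.
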